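\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{Reusing Trajectories in High-Dimensional Natural Policy Gradient:\\ A Risk-Seeking Limit and an Exponential Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods often replay past trajectories with importance weights. The current policy was computed from those trajectories, so the gradient estimator is biased. Existing theory treats this bias as an error term. We show that when the policy has many more parameters than the buffer has samples, the bias is the only leading-order effect of reuse, and we compute it. With $d$ parameters, batch size $B$, step size of order $B/d$, truncated weights and any buffer of $o(d/\log^4d)$ samples, natural policy gradient with reuse follows an on-policy recursion in which each gradient is replaced by an explicit nonlinear function of its own sample. The same holds without truncation for buffers of fixed size. For Gaussian policies and an arbitrary bounded return, the limit ODE is the policy gradient flow for a risk-seeking transformation of the advantage. With random returns, importance weighting can therefore lead to the worst policy where unweighted replay leads to the best. With deterministic returns, it removes local optima. Using each sample twice finds the global maximizer, from $O(d)$ samples, of any continuous return that depends on a fixed number of directions and has a well-separated maximizer. On an explicit problem of this kind, every algorithm needs $\Omega(d)$ samples, and natural policy gradient without reuse needs $e^{\Omega(d)}$ iterations under every adaptive choice of step sizes and batch sizes.
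\end{abstract}

\section{Introduction}\label{sec:intro}
Policy gradient and natural policy gradient methods (\cite{amari,kakade}) spend most of their budget on collecting trajectories. A common economy is to keep the last $K$ batches and to correct for the change of policy with likelihood ratios (e.g. \cite{zhao,metelli,zheng}). The usual justification is that an average over more samples has smaller variance.

This argument overlooks that the stored samples produced the current policy. The resulting bias was studied in simulation optimization by \cite{eckman,liuzhou} and in reinforcement learning by \cite{ying}. Lin, Wang and Zhou \cite{lwz} analyze natural policy gradient with reuse (RNPG) in a fixed dimension with diminishing step sizes. They prove that the bias is negligible, so that RNPG has the same limit ODE as vanilla natural policy gradient (VNPG). Their asymptotic noise covariance is $\frac1B\Sigma_1+\frac1{KB}\Sigma_2$, in which reuse leaves the gradient noise $\Sigma_1$ unchanged. Montenegro et al.\ \cite{montenegro} obtain faster finite-time rates from long windows, and control the bias by a covering argument over the parameter space. These analyses bound the bias when steps are small, or buffers are large, relative to the dimension. They leave open what reuse does to a policy with far more parameters than stored samples.

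A short calculation shows why this regime is different. Normalize the scores $\psi$ to have second moments of order one in every direction, so that $\|\psi\|^2$ is of order $d$. During the $1/\alpha$ iterations that step size $\alpha$ needs to make unit progress, gradient noise moves the iterate by a squared distance of order
\[
\kappa=\alpha d/B .
\]
A constant $\kappa$ thus corresponds to the largest step sizes that keep the noise bounded, the critical scaling of high-dimensional stochastic gradient descent (see \cite{benarous}). At this scale one sample moves the parameter by only $O(d^{-1/2})$, but it changes \emph{its own} log-likelihood by an amount of order $\kappa$. A good sample raises its own importance weight, and a bad sample lowers it.

The closest precedent comes from supervised learning. Dandi et al.\ \cite{dandi}, Lee et al.\ \cite{lee} and Arnaboldi et al.\ \cite{arnaboldi} discovered that repeating a batch of Gaussian data acts as a nonlinear transformation of the labels. This shortens the escape from a saddle point by a polynomial factor in $d$. The idea that repetition transforms labels is theirs. In our problem the data depend on the iterates, the windows overlap, and the transformation comes from the importance weight. It has the exponential form that is applied deliberately in model-based global optimization and path integral control (\cite{hufumarcus,zhouhu,theodorou,xu}), and it yields an exponential gain.

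Our contributions are the following.
\begin{enumerate}
\item For smooth policies with well-spread scores, we prove that RNPG follows an explicit on-policy recursion up to an error $O(\sqrt{KB/d}\,\log^2d)$.
\item For Gaussian policies we derive the high-dimensional limit ODE, assuming only that the return is bounded. It differs from the ODE of VNPG, and its solution can converge to the worst policy.
\item We prove a global convergence theorem for RNPG on nonconcave problems, and an $O(d)$ versus $e^{\Omega(d)}$ separation from VNPG. To our knowledge, this is the first exponential speedup established for importance-weighted reuse.
\end{enumerate}

Section~\ref{sec:algorithm} describes the algorithm and the transformed gradient. Section~\ref{sec:convergence} proves the limit theorems. Section~\ref{sec:rate} proves global convergence and the separation, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

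\section{Problem Formulation and Algorithm Design}\label{sec:algorithm}

\subsection{Preliminaries: Samples and Policy Gradient}
Let $\pi_\theta$, $\theta\in\R^d$, be a policy in a Markov decision process, with expected return $\eta(\theta)$. Running it produces a sample $\xi\sim P_\theta$. A sample is either a state-action pair from the occupancy measure or a whole trajectory, together with the observed rewards. Let $\ell_\theta(\xi)$ be the log-likelihood under $\pi_\theta$ of the decisions in $\xi$, and let $\psi_\theta=\nabla\ell_\theta$ be the score. Let $A_\theta(\xi)$ be the advantage or an estimate of it, scaled so that $\nabla\eta(\theta)=\E_\theta[A_\theta\psi_\theta]$. We use Euclidean and operator norms, and write $\|v\|_\Lambda^2=v^T\Lambda v$.

\subsection{Natural Policy Gradient with Reuse}
A sample collected at $\theta$ and reused at $\theta'$ contributes
\[
G(\xi,\theta'|\theta)=w\big(\ell_{\theta'}(\xi)-\ell_\theta(\xi)\big)\,A_{\theta'}(\xi)\,\psi_{\theta'}(\xi),\qquad w(0)=1 .
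\]
Importance sampling is $w(x)=e^x$, its truncated version is $w(x)=\min\{e^x,W\}$, and unweighted replay is $w\equiv1$.

\medskip\noindent\textbf{Algorithm 1: RNPG.} Start from a deterministic $\theta_0\in\Theta$. For $n=0,1,\dots$:
\begin{itemize}
\item[1.] Draw i.i.d.\ samples $\xi_n^1,\dots,\xi_n^B$ from $P_{\theta_n}$.
\item[2.] Compute $\displaystyle\Delta_n=\frac{\alpha}{KB}\sum_{m=\max\{0,n-K+1\}}^{n}\ \sum_{i=1}^BG(\xi_m^i,\theta_n|\theta_m)$.
\item[3.] Set $\theta_{n+1}=\operatorname{Proj}_\Theta\big(\theta_n+(I-\Pi_n)\Delta_n\big)$.
\end{itemize}

VNPG is the case $K=1$. The matrix $I-\Pi_n$ is the preconditioner. The choice $\Pi_n=0$ gives the exact natural gradient when the Fisher information matrix (FIM) is the identity. It also covers any constant preconditioner after a linear change of variables. The algorithm analyzed in \cite{lwz} uses a damped estimate $\widehat F_n=\epsilon I+\frac1B\sum_i\psi_i\psi_i^T$ computed from an independent on-policy batch. This is the choice $I-\Pi_n=\epsilon\widehat F_n^{-1}$, with the factor $1/\epsilon$ absorbed into $\alpha$.

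\subsection{The Self-Reinforced Gradient}
Throughout, $\alpha=\kappa B/d$, $N=KB$ and $h=\alpha/N=\kappa/(Kd)$. Suppose that a sample $\xi$ drawn at $\theta$ were alone in the buffer. Its $K$ uses would generate the \emph{isolated path}
\begin{equation}\label{eq:solo}
\vartheta_0=\theta,\qquad\vartheta_{j+1}=\vartheta_j+h\,G(\xi,\vartheta_j|\theta).
\end{equation}
We define its \emph{self-reinforced gradient} by
\[
\Phi(\xi,\theta)=\frac1K\sum_{j=0}^{K-1}G(\xi,\vartheta_j|\theta)=\frac B\alpha(\vartheta_K-\theta).
\]
It depends on no other sample. Updates that integrate repeated presentations of one example also appear in online learning (\cite{karampatziakis}).

For example, let $a\in\{-1,1\}$ and $\pi_\theta(a|s)=\varsigma(a\,\theta^T\varphi(s))$, where $\varsigma$ is the logistic function and $\|\varphi(s)\|^2=d$. Let $A$ be an advantage estimate stored with the sample, and let $w(x)=e^x$. Then $\Phi=\kappa^{-1}(t_K-t_0)\,a\,\varphi(s)$, where $t_0=a\,\theta^T\varphi(s)$ and $t_{j+1}=t_j+\frac\kappa KA\,\varsigma'(t_j)/\varsigma(t_0)$. For $K\ge2$ this is nonlinear in $A$.

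\subsection{Gaussian Policies}\label{sec:gaussian}
Our sharpest results concern samples $\xi=(a,R)$ in which $a=\theta+\zeta$, $\zeta\sim\mathcal N(0,I_d)$, and the return $R\in[0,1]$ has an arbitrary conditional law given $a$. Here $\psi_\theta=a-\theta$, the FIM is the identity, and the likelihood ratio is exact. We take $A_\theta=R-b(\theta)$, where the baseline is $b=\eta$ or $b=0$.

The vector $a$ may be a sequence of controls. It may also be the perturbed weights of an arbitrary controller in an arbitrary environment, as in parameter-based exploration and natural evolution strategies (\cite{sehnke,zhao,wierstra}). The policy in the linear quadratic example of \cite{lwz} is a one-dimensional Gaussian location policy of the same kind.

For $y\in\R$ define
\begin{equation}\label{eq:phi}
x_0=0,\qquad x_{j+1}=x_j+\frac{\kappa y}{K}\,w(x_j),\qquad\phi(y)=\frac{x_K}{\kappa}.
\end{equation}
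If $K=1$ or $w\equiv1$, then $\phi(y)=y$. With importance sampling,
\[
\phi(y)=\frac y2\big(1+e^{\kappa y/2}\big)\ \text{ for }K=2,\qquad
\phi(y)\to-\frac1\kappa\log(1-\kappa y)\ \text{ as }K\to\infty\text{ if }\kappa y<1 .
\]

\subsection{Summary of Main Theoretical Results}
\begin{itemize}
\item[(1)] When $KB\ll d$, RNPG acts as if it used each sample once, on-policy, with $\Phi$ in place of the gradient (Theorem~\ref{thm:reduction}).
\item[(2)] For Gaussian policies the limit ODE is $\dot\theta=\E_\theta[\phi(A_\theta)\psi_\theta]$ (Theorem~\ref{thm:ode}). For small $\kappa$, its worst-case bias is of order $\kappa=\alpha d/B$ (Corollary~\ref{cor:worst}).
\item[(3)] For deterministic returns and large $\kappa$, this bias carries RNPG to the global optimum (Theorem~\ref{thm:global}), across barriers that hold VNPG for exponentially long (Theorem~\ref{thm:lower}).
\end{itemize}
These results are consistent with \cite{lwz}, where $d$ is fixed and $\alpha_n\to0$, so that $\kappa\to0$.

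\section{Convergence Analysis}\label{sec:convergence}
In this section $\Theta=\R^d$ and $d\ge3$. We fix $T>0$ and run $n_*=\lfloor Td/B\rfloor$ iterations, which use at most $Td$ gradient samples. We write
\[
\lambda=\log d,\qquad\delta=\sqrt{KB/d}\,\log^2d .
\]

\subsection{Regularity Conditions for RNPG}
\begin{assumption}\label{ass}
There are constants $L,W\ge1$ and measurable matrices $\Lambda=\Lambda(\xi,\theta)\succeq I$ such that the following hold for every $\theta$.
\begin{itemize}
\item (A.1.1) For all $\theta',\theta''$ within distance $1$ of $\theta$, the advantage and score of $\xi$ satisfy
\[
|A_{\theta'}|\le1,\quad\|\psi_{\theta'}\|_{\Lambda^{-1}}\le1,\quad
\max\big\{|A_{\theta'}-A_{\theta''}|,\ \|\psi_{\theta'}-\psi_{\theta''}\|_{\Lambda^{-1}}\big\}\le\|\theta'-\theta''\|_\Lambda .
\]
\item (A.1.2) $\E_\theta\exp(v^T\Lambda v/L)\le2$ for every unit vector $v$, and $P_\theta(\tr\Lambda>Ld)\le L/d^2$.
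\item (A.1.3) $0\preceq\Pi_n\preceq I$. Conditionally on the past and on the $n$-th gradient batch, $\E\exp\big(d\,v^T\Pi_nv/(LB)\big)\le2$ for every unit vector $v$.
\item (A.1.4) $|w|\le W$, and $w$ is $W$-Lipschitz.
\end{itemize}
\end{assumption}

The matrix $\Lambda$ records the directions to which a sample is sensitive. (A.1.2) says that these directions are spread out. For the logistic policy above, (A.1.1) and (A.1.2) hold with $\Lambda=I+\varphi\varphi^T$ if $|A|\le1$ and the features are uniformly sub-Gaussian under the occupancy measures. (A.1.3) is trivial when $\Pi_n=0$. Corollary~\ref{cor:untruncated} removes (A.1.4) for plain importance sampling.

Gaussian policies satisfy (A.1.1) and (A.1.2) with $\Lambda=2(I+\zeta\zeta^T)$ and $L=8$. Indeed, $\psi_{\theta'}\psi_{\theta'}^T\preceq\Lambda$ on the unit ball around $\theta$, $\|\nabla\eta\|\le1$, $\E e^{v^T\Lambda v/8}=\sqrt2e^{1/4}<2$, and $\Prob(\|\zeta\|^2>3d)\le e^{-0.45d}$. The damped FIM estimator then also satisfies (A.1.3). In this case $\Pi_n\preceq\sum_{i\le B}q_iq_i^T$ for a uniformly random orthonormal system $(q_i)$. Jensen's inequality and a comparison of moments bound the expectation in (A.1.3) by $\E e^{d(q_1^Tv)^2/8}\le\E e^{Z^2/8}<2$. Here and below, $Z$ is a standard normal variable.

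Unless stated otherwise, $C$ denotes a constant that depends only on $L,W,\kappa,T$ and may change from line to line.

\subsection{Reduction to an On-Policy Recursion}
\begin{theorem}\label{thm:reduction}
Let Assumption~\ref{ass} hold. There is a constant $C$ such that, if $\delta\le1/C$, then with probability at least $1-C/d$,
\begin{equation}\label{eq:reduction}
\max_{n\le n_*}\Big\|\theta_n-\theta_0-\frac\alpha B\sum_{m<n}\sum_{i=1}^B\Phi(\xi_m^i,\theta_m)\Big\|\le C\delta .
\end{equation}
\end{theorem}

The sum in \eqref{eq:reduction} uses each sample once, at the policy that generated it. Averaging over $KB$ samples instead of $B$ has left no trace. The window length enters only through the map $\Phi$.

The proof has two steps. Lemma~\ref{lem:event} shows that different samples are sensitive to nearly orthogonal directions, although they are collected adaptively. Lemma~\ref{lem:cross} deduces that each sample, measured in its own norm, sees the iterates follow its isolated path.

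Index the samples by $z=(m,i)$, $m<n_*$, in the order in which they are drawn. Put $\Lambda_z=\Lambda(\xi_m^i,\theta_m)$, and let $\mathcal W_n$ be the set of at most $N$ samples used at iteration $n$. Let $\mathcal G_n$ be the block matrix with blocks $\Lambda_z^{1/2}\Lambda_{z'}^{1/2}\one\{z\ne z'\}$, for $z,z'\in\mathcal W_n$.

\begin{lemma}\label{lem:event}
Under the conditions of Theorem~\ref{thm:reduction}, with probability at least $1-C/d$ the following hold for all $z\ne z'$ and $n<n_*$:
\begin{itemize}
\item[(i)] $\tr\Lambda_z\le Ld$ and $\tr(\Lambda_z\Lambda_{z'})\le Cd\lambda$;
\item[(ii)] $\|\sum_z\Lambda_z\|\le Cd\lambda$ and $\|\sum_{m<n_*}\Pi_m\|\le C\lambda$;
\item[(iii)] $\|\mathcal G_n\|\le C\sqrt{Nd}\,\lambda$;
\item[(iv)] $\Delta_n^T\Pi_n\Delta_n\le C(B\lambda/d)\|\Delta_n\|^2$.
\end{itemize}
\end{lemma}

For $z=(m,i)$ put $c_z(\theta')=\Lambda_z^{-1/2}G(\xi_m^i,\theta'|\theta_m)$. On the unit ball around $\theta_m$, (A.1.1) gives $|\ell_{\theta'}-\ell_{\theta''}|\le\|\theta'-\theta''\|_{\Lambda_z}$. Together with (A.1.4), this gives
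\begin{equation}\label{eq:c}
\|c_z(\theta')\|\le W,\qquad\|c_z(\theta')-c_z(\theta'')\|\le3W\|\theta'-\theta''\|_{\Lambda_z}
\end{equation}
on that ball. Let $\vartheta_{z,j}$ be the isolated path of $z$. Define
\[
e_z=\max\big\{\|\theta_{m+j}-\vartheta_{z,j}\|_{\Lambda_z}:\ 0\le j<K,\ m+j<n_*\big\}.
\]

\begin{lemma}\label{lem:cross}
On the event of Lemma~\ref{lem:event}, the isolated path of $z$ and all iterates at which $z$ is used lie in the unit ball around $\theta_m$. Moreover,
\[
\|\Delta_n\|\le\frac CK\sqrt{\frac{N\lambda}d},\qquad\sum_ze_z^2\le CN\lambda^3,\qquad\max_ze_z\le\frac{CN\lambda}{\sqrt d}.
\]
\end{lemma}

The first bound shows that the policy hardly changes over a window, so a fresh sample would have a likelihood ratio close to one. The second shows that the order-one ratios seen on the buffer are created almost entirely by the samples themselves.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:reduction}.}
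For positive semidefinite matrices $X_k$ and vectors $v_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big\|\sum_kX_k^{1/2}v_k\Big\|^2\le\Big\|\sum_kX_k\Big\|\sum_k\|v_k\|^2 .
\end{equation}
Work on the event of Lemma~\ref{lem:event}. Grouping the updates by sample, the vector in \eqref{eq:reduction} equals
\[
\frac\kappa d\sum_{z:\,m<n}\Lambda_z^{1/2}r_z-\sum_{m<n}\Pi_m\Delta_m,\qquad
r_z=\frac1K\sum_{j=0}^{K-1}\big[c_z(\theta_{m+j})\one\{m+j<n\}-c_z(\vartheta_{z,j})\big].
\]
By \eqref{eq:c}, $\|r_z\|\le3We_z$ if $m\le n-K$. There are at most $N$ other samples, and they satisfy $\|r_z\|\le2W$. By \eqref{eq:cs} and the two lemmas, the squared norm of the first sum is at most $(\kappa/d)^2\cdot Cd\lambda\cdot CN\lambda^3\le C\delta^2$. Similarly,
\[
\Big\|\sum_{m<n}\Pi_m\Delta_m\Big\|^2\le C\lambda\sum_{m<n_*}\Delta_m^T\Pi_m\Delta_m\le C\lambda\cdot n_*\frac{B\lambda}d\cdot\frac{N\lambda}d\le C\delta^2 .
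\]
\eop

\begin{corollary}\label{cor:untruncated}
Theorem~\ref{thm:reduction} also holds for $w(x)=e^x$, with $C$ depending on $L,\kappa,T,K$, if in addition $B\lambda\le\sqrt d/C$.
\end{corollary}

\noindent\textbf{Proof.}
Let $\bar x_0=0$, $\bar x_{j+1}=\bar x_j+(\kappa L/K)e^{\bar x_j}$ and $W=e^{\bar x_K+1}$. Run the algorithm with weights truncated at $W$, and work on the event of Lemma~\ref{lem:event}. If the log-ratio on an isolated path equals $x$, one step raises it by at most $h\|\Lambda_z\|e^x\le(\kappa L/K)e^x$. By induction it never exceeds $\bar x_K$. The log-ratios along the actual iterates are then at most $\bar x_K+\max_ze_z\le\bar x_K+1$. The truncation is never active, so the truncated and untruncated runs coincide, and so do their values of $\Phi$. \eop

\subsection{The Limit ODE for Gaussian Policies}
In the rest of the paper the policy is Gaussian, and $\Pi_n$ is either zero or given by the damped FIM estimator. Let $\bar\theta(t)$ solve
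\begin{equation}\label{eq:ode}
\dot{\bar\theta}=f(\bar\theta),\qquad f(\theta)=\E_\theta\big[\phi\big(R-b(\theta)\big)(a-\theta)\big],\qquad\bar\theta(0)=\theta_0 .
\end{equation}
When $b=0$, this is the natural gradient flow of the expected utility $\E_\theta\,\phi(R)$.

\begin{theorem}\label{thm:ode}
Let $w,K,B,d$ satisfy the conditions of Theorem~\ref{thm:reduction} or of Corollary~\ref{cor:untruncated}. There are a martingale $M_n$ with $\E[M_nM_n^T]\preceq(C/d)I$ for $n\le n_*$, and an event $\mathcal E$ of probability at least $1-C/d$, such that $\max_{n\le n_*}\|\theta_n-\theta_0\|\le C$ on $\mathcal E$ and
\[
\E\Big[\one_{\mathcal E}\max_{n\le n_*}\big\|\theta_n-\bar\theta(\alpha n)-M_n\big\|\Big]\le C\delta,\qquad
\max_{n\le n_*}\E\big|\eta(\theta_n)-\eta(\bar\theta(\alpha n))\big|\le C\delta .
\]
The constant $C$ does not depend on the law of the return.
\end{theorem}

Unlike in the classical ODE method, the martingale $M_n$ need not be small. Its norm is in general of order one. It is, however, spread over all directions, and a Gaussian average of a bounded function is insensitive to such a perturbation. We first identify $\Phi$ and then quantify this insensitivity.

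\begin{lemma}\label{lem:solo}
Let (A.1.4) hold, and suppose $\big|\|\zeta\|^2/d-1\big|\le\tau\le1$. Then $\Phi(\xi,\theta)=\big(\phi(R-b(\theta))+e\big)\zeta$ for a scalar $e$ with $|e|\le C(\tau+d^{-1/2})$. On $[-1,1]$, the function $\phi$ is bounded by $W$ and is $C$-Lipschitz.
\end{lemma}

\begin{lemma}\label{lem:hermite}
Let $g:\R^d\to[-1,1]$ be measurable, and let $J_g(\theta)=\E g(\theta+\zeta)$. Then $\|\nabla J_g\|\le1$ and $\|\nabla^2J_g\|\le\sqrt2$. For each $\theta$ there is a matrix $Q\succeq0$ with $\tr Q\le1$ such that, for all $v\in\R^d$,
\[
|J_g(\theta+v)-J_g(\theta)|+\|\nabla J_g(\theta+v)-\nabla J_g(\theta)\|\le3e^{\|v\|^2/2}\|v\|_Q .
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:ode}.}
By the proof of Corollary~\ref{cor:untruncated} we may assume (A.1.4). The truncation used there does not change $\phi$ on $[-1,1]$, because $x_j\le\bar x_j$.

The perturbations $\zeta_z$ are i.i.d.\ standard normal vectors, and there are at most $Td$ of them. Let $\mathcal E$ be the event on which Lemma~\ref{lem:event} holds, every $\zeta_z$ satisfies $\big|\|\zeta_z\|^2/d-1\big|\le C\sqrt{\lambda/d}$, and the matrix with columns $\zeta_z$ has norm at most $C\sqrt d$. Gaussian concentration (see \cite{vershynin}) gives $\Prob(\mathcal E)\ge1-C/d$. Define
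\[
M_n=\frac\alpha B\sum_{z:\,m<n}\big[\phi(R_z-b(\theta_m))\zeta_z-f(\theta_m)\big].
\]
This is a martingale with $\E[M_nM_n^T]\preceq(\kappa/d)^2\,Td\,W^2I$. Since $\|f\|\le W$, the bound on the Gaussian matrix gives $\max_n\|M_n\|\le C$ on $\mathcal E$. The same bound, Lemma~\ref{lem:solo} and Theorem~\ref{thm:reduction} give
\begin{equation}\label{eq:integral}
\max_{n\le n_*}\Big\|\theta_n-\theta_0-\alpha\sum_{m<n}f(\theta_m)-M_n\Big\|\le C\delta\quad\text{on }\mathcal E .
\end{equation}
In particular, $\|\theta_n-\theta_0\|\le C$ on $\mathcal E$.

For $t\in[0,1]$ let $g_t(a)=\E[\phi(R-t)\mid a]$. Then $f(\theta)=\nabla J_{g_t}(\theta)$ at $t=b(\theta)$, and $\|g_t-g_{t'}\|_\infty\le C|t-t'|$. By Lemma~\ref{lem:hermite}, $f$ is $C$-Lipschitz, so \eqref{eq:ode} has a unique solution. Write $\bar\theta_m=\bar\theta(\alpha m)$. Apply Lemma~\ref{lem:hermite} at $\bar\theta_m$ to the functions $\E[R\mid a]$ and $g_{b(\bar\theta_m)}/W$. This gives a deterministic $Q_m\succeq0$ with $\tr Q_m\le2$ such that, on $\mathcal E$,
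\begin{equation}\label{eq:invisible}
|\eta(\bar\theta_m+M_m)-\eta(\bar\theta_m)|+\|f(\bar\theta_m+M_m)-f(\bar\theta_m)\|\le C\|M_m\|_{Q_m}.
\end{equation}
The covariance bound gives $\E\|M_m\|_{Q_m}^2\le C/d$.

Put $D_n=\theta_n-\bar\theta_n-M_n$. The Riemann sum $\alpha\sum_{m<n}f(\bar\theta_m)$ differs from $\bar\theta_n-\theta_0$ by at most $C\alpha\le C\delta$. By \eqref{eq:integral} and \eqref{eq:invisible},
\[
\|D_n\|\le C\delta+C\alpha\sum_{m<n}\big(\|D_m\|+\|M_m\|_{Q_m}\big)\quad\text{on }\mathcal E .
\]
Since $\alpha n_*\le\kappa T$, Gronwall's inequality yields $\E[\one_{\mathcal E}\max_n\|D_n\|]\le C\delta$. The bound on the returns follows from \eqref{eq:invisible}, because $\eta$ is $1$-Lipschitz and takes values in $[0,1]$. \eop

\subsection{Convergence to the Worst Policy}
The next lemma describes the transformation created by importance sampling.

\begin{lemma}\label{lem:phi}
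Let $w(x)=e^x$ and $K\ge2$. Write $\phi(y)=y\,\bar w(y)$, where $\bar w(y)=\frac1K\sum_{j<K}e^{x_j}$.
\begin{itemize}
\item[(i)] For $y\le0$ we have $0<\bar w(y)\le1$. On $y\ge0$, $\bar w$ is nondecreasing and at least $1$, and $\bar w(y+\gamma)\ge\frac12e^{\kappa\gamma/K}\bar w(y)$ for all $\gamma\ge0$.
\item[(ii)] $\phi(y)\ge y+\kappa y_+^2/4$ for all $y$, and $\phi(y)\le y+\kappa y^2$ whenever $\kappa y\le1/2$.
\end{itemize}
\end{lemma}

By (ii), reuse adds a bonus for the variability of the return, and $\|f-\nabla\eta\|\le\kappa$ for $\kappa\le1/2$. A bias of this order can reverse the direction of learning.

\begin{corollary}\label{cor:worst}
Fix $K\ge2$, $B$ and $\kappa\in(0,1]$. Let $b=\eta$, $\theta_0=0$ and $\gamma=\kappa/200$, and let $u$ be a unit vector. Let $R=\frac12+\gamma$ if $u^Ta\le0$, and let $R$ be a fair $\{0,1\}$ coin otherwise. With importance weights,
\[
\lim_{T\to\infty}\lim_{d\to\infty}\E\,\eta(\theta_{\lfloor Td/B\rfloor})=\tfrac12=\inf_\theta\eta(\theta).
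\]
With unweighted replay, or without reuse, the limit is $\frac12+\gamma=\sup_\theta\eta(\theta)$.
\end{corollary}

\noindent\textbf{Proof.}
Let $\mu=u^T\bar\theta$, and write $\eta(\bar\theta)=\frac12+s$ with $s=\gamma\,\Prob(Z\le-\mu)$. Equation \eqref{eq:ode} becomes
\[
\dot\mu=\frac{e^{-\mu^2/2}}{\sqrt{2\pi}}\Big[\tfrac12\phi(\tfrac12-s)+\tfrac12\phi(-\tfrac12-s)-\phi(\gamma-s)\Big].
\]
By Lemma~\ref{lem:phi}(ii), the bracket is at least $-s+\kappa/50-2(\gamma-s)\ge\kappa/100$. Hence $\mu\to\infty$. If $\phi(y)=y$, the bracket equals $-\gamma$ and $\mu\to-\infty$. Theorem~\ref{thm:ode} transfers both limits to the algorithm. \eop

\section{Global Convergence and the Size of the Speedup}\label{sec:rate}
When the return is a deterministic function of $a$, its variability comes only from exploration. Favoring the best outcomes is then useful. In this section $\theta_0=0$ and $\Theta=\{\theta:\|\theta\|\le\rho\}$, where $\rho\ge1$ does not depend on $d$.

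\begin{assumption}\label{ass2}~
\begin{itemize}
\item (A.2.1) $R=r(U^Ta)$, where $r:\R^k\to[0,1]$ is a fixed continuous function and $U\in\R^{d\times k}$ has orthonormal columns.
\item (A.2.2) There is a point $s^*$ with $\sup_{\|s-s^*\|\ge\varepsilon}r(s)<r(s^*)$ for every $\varepsilon>0$.
\end{itemize}
\end{assumption}

The algorithm knows neither $r$ nor $U$, and $r$ may have any number of local maxima. An example is the system $s_t=s_{t-1}+u_ta_t$, $t=1,\dots,d$, started at zero, where $u_t^T$ is the $t$-th row of $U$ and the terminal reward is $r(s_d)$. The set $\Theta$ then limits the energy of the mean control.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass2} hold. Fix $K\ge2$, $B$ and $\varepsilon>0$, and let $w(x)=e^x$. For every sufficiently large $\kappa$ there is a $\rho_0$ such that, for every $\rho\ge\rho_0$,
\[
\lim_{d\to\infty}\ \inf_U\ \Prob\big(\|U^T\theta_{\lfloor d/B\rfloor}-s^*\|\le3\varepsilon\big)=1 .
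\]
The thresholds on $\kappa$ and $\rho$ do not depend on $d$.
\end{theorem}

After at most $d$ gradient samples, the mean action is therefore close to globally optimal. The proof rests on the following property of the limit ODE, which needs no low-dimensional structure. It is a version, for the transformation $\phi$, of the principle behind exponential tilting in global search (\cite{hufumarcus,xu}).

\begin{lemma}\label{lem:drift}
Let $R$ be any measurable function of $a$, let $w(x)=e^x$ and $K\ge2$, and let $\mathcal C$ be a closed convex set containing $\{a:R(a)>r_0\}$. Suppose that, for some $\gamma,p,\varepsilon>0$,
\[
b(\theta)\le r_0,\quad P_\theta(R\ge r_0+\gamma)\ge p,\quad\operatorname{dist}(\theta,\mathcal C)\ge\varepsilon,\quad\kappa\ge\frac K\gamma\log\frac4{\varepsilon p\gamma}.
\]
Then $\langle f(\theta),e\rangle\ge1$, where $e$ is the unit vector from $\theta$ toward its projection on $\mathcal C$.
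\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:global}.}
Under every $\theta$, the event $\|U^Ta-s^*\|\ge1$ has probability at least $1/5$. By (A.2.2), $\sup_\theta b(\theta)<r(s^*)$. Choose $r_0<r(s^*)$ that is at least $\sup_\theta b(\theta)$ and at least $\sup_{\|s-s^*\|\ge\varepsilon}r(s)$. Put $\gamma=(r(s^*)-r_0)/2$ and $\mathcal C=\{a:\|U^Ta-s^*\|\le\varepsilon\}$.

Let $p$ be the infimum of $P_\theta(R\ge r_0+\gamma)$ over $\|U^T\theta-s^*\|\le\|s^*\|+2\varepsilon$. It does not depend on $d$, and it is positive because $r\ge r_0+\gamma$ near $s^*$. Take any $\kappa>\|s^*\|$ that satisfies the condition of Lemma~\ref{lem:drift}. Then $\|U^T\bar\theta(t)-s^*\|$ decreases at rate at least one whenever it lies in $[2\varepsilon,\|s^*\|+2\varepsilon]$. It is therefore at most $2\varepsilon$ for all $t\ge\|s^*\|$.

Apply Theorem~\ref{thm:ode} with $T=1$, and let $\rho_0$ be its bound on the iterates. For $\rho\ge\rho_0$ the projection is inactive on $\mathcal E$. The result follows because $\alpha n_*\to\kappa$, $\delta\to0$ and $\E\|U^TM_{n_*}\|^2\le Ck/d$. \eop

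\medskip
We now show that no tuning of the step and batch sizes lets VNPG reproduce this behavior. Let $k=1$ and $U=u$, and put $\tilde\eta(\mu)=\E\,r(\mu+Z)$, so that $\eta(\theta)=\tilde\eta(u^T\theta)$. Consider VNPG with the exact FIM,
\begin{equation}\label{eq:vnpg}
\theta_{n+1}=\operatorname{Proj}_\Theta\Big(\theta_n+\frac{\alpha_n}{B_n}\sum_{i=1}^{B_n}(R_n^i-b_n)\zeta_n^i\Big).
\end{equation}
Here $\alpha_n\ge0$, $B_n\ge1$ and $b_n\in[0,1]$ may be arbitrary functions of the history $\mathcal F_n$ before the $n$-th batch. They may even depend on $r$ and $u$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass2} hold with $k=1$, and suppose $\tilde\eta'\le0$ on $(-\infty,1]$. There are constants $c,C>0$, depending only on $r$ and $\rho$, such that every recursion \eqref{eq:vnpg} satisfies
\[
\Prob\Big(\max_{m\le n}u^T\theta_m>1\Big)\le Cn^2e^{-cd}\qquad\text{for all }n\ge1 .
\]
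\end{theorem}

Small steps follow the misleading gradient. Larger steps add noise along $u$, but they add comparable noise in each of the other $d-1$ directions, and the projection then erases the progress. The potential
\[
V(\theta)=u^T\theta-\frac1{2\rho}\big\|\theta-(u^T\theta)u\big\|
\]
captures both effects.

\begin{lemma}\label{lem:lyapunov}
Under the conditions of Theorem~\ref{thm:lower}, there are constants $c,c',C>0$, depending only on $r$ and $\rho$, with the following property. Put $\beta=c'd$. There are events $\mathcal B_n\in\mathcal F_{n+1}$ such that, on $\{V(\theta_n)\le1/2\}$,
\[
\Prob(\mathcal B_n\mid\mathcal F_n)\le Ce^{-cd},\qquad\E\big[e^{\beta V(\theta_{n+1})}\one_{\mathcal B_n^c}\mid\mathcal F_n\big]\le1+e^{\beta V(\theta_n)} .
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Let $\tau$ be the first $m$ with $V(\theta_m)>1/2$. Before time $\tau$ we have $u^T\theta_m\le1$. Let $\mathcal H_m$ be the event that $\tau\ge m$ and none of $\mathcal B_0,\dots,\mathcal B_{m-1}$ occurs. Lemma~\ref{lem:lyapunov} and induction give $\E[e^{\beta V(\theta_m)}\one_{\mathcal H_m}]\le m+1$. By Markov's inequality and a union bound,
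\[
\Prob(\tau\le n)\le Cne^{-cd}+\sum_{m=1}^n(m+1)e^{-\beta/2}.
\]
This proves the claim after adjusting the constants. \eop

\begin{corollary}\label{cor:separation}
Let $k=1$ and $r(s)=\frac14\Prob(Z>s)+\frac34\big(1-|s-7|/4\big)_+$. There are absolute constants $\kappa,\rho,c>0$ such that the following hold.
\begin{itemize}
\item[(a)] RNPG with importance weights, $K=2$ and $B=1$ satisfies $\eta(\theta_d)\ge1/2$ with probability tending to one as $d\to\infty$.
\item[(b)] Every recursion \eqref{eq:vnpg} satisfies $\max_{n\le e^{cd}}\eta(\theta_n)\le1/4$ with probability tending to one.
\item[(c)] For any algorithm that tries $n$ actions and outputs $\widehat\theta\in\Theta$, there is a $u$ with $\Prob(\eta(\widehat\theta)>1/4)\le\rho^2(n+1)/d$.
\end{itemize}
\end{corollary}

Using each sample twice thus lowers the cost from exponential in $d$ to the optimal order $d$. The gain comes from the bias. By Theorem~\ref{thm:ode}, unweighted replay of the same buffer has the same limit ODE as VNPG.

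\section{Conclusion}\label{sec:conclusion}
When the buffer is small relative to the number of parameters, reuse acts through the effect of each sample on itself. We computed this effect for smooth policies with well-spread scores, and showed that for Gaussian policies it is a risk-seeking transformation of the advantage. It can lead to the worst policy when returns are random, and it can give an exponential speedup when they are deterministic.

The results have three main limits. First, the constants are independent of $d$, but they grow very quickly with $\kappa$ and, for untruncated weights, with $K$. Second, the exponential lower bound concerns VNPG. An on-policy method that applied $\phi$ deliberately would have the same limit ODE as RNPG. Third, the analysis does not cover buffers of size proportional to $d$, an exact FIM that varies with $\theta$, or an FIM estimated from the gradient samples.

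\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:event}}
We use the matrix Freedman inequality \cite[Theorem 1.2]{tropp}. If $Y_k$ are symmetric $D\times D$ martingale differences with $\lambda_{\max}(Y_k)\le\varrho$ and $\|\sum_k\E_{k-1}Y_k^2\|\le\sigma^2$, then
\[
\Prob\Big(\lambda_{\max}\Big(\sum_kY_k\Big)\ge t\Big)\le D\exp\Big(-\frac{t^2/2}{\sigma^2+\varrho t/3}\Big).
\]
Let $0\preceq X_k\preceq\varrho I$ be adapted, with $\|\sum_k\E_{k-1}X_k\|\le\mu$. Taking $Y_k=X_k-\E_{k-1}X_k$, $\sigma^2=\varrho\mu$ and $t=\mu+2\varrho s$ gives
\begin{equation}\label{eq:chernoff}
\Prob\Big(\Big\|\sum_kX_k\Big\|\ge2\mu+2\varrho s\Big)\le De^{-s}.
\end{equation}
We reveal the samples of each batch one at a time, followed by $\Pi_n$. By (A.1.2), (A.1.3) and $1+x\le e^x$, the conditional means of $\Lambda_z$ and $\Pi_n$ are at most $LI$ and $(LB/d)I$. Below, $s$ is a large multiple of $\lambda$.

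\emph{(i) and (iv).} The trace bound is a union bound over at most $Td$ samples. If $z'$ precedes $z$, then $\tr(\Lambda_z\Lambda_{z'})/\tr\Lambda_{z'}$ is a convex combination of the values $v^T\Lambda_zv$ at the eigenvectors of $\Lambda_{z'}$. These vectors and their weights are known before $z$ is drawn. By the inequalities of Jensen and Markov, the ratio exceeds $Ls$ with probability at most $2e^{-s}$. A union bound over pairs proves (i). Part (iv) follows in the same way from (A.1.3), since $\Delta_n$ is known before $\Pi_n$.

\emph{(ii).} Apply \eqref{eq:chernoff} to $\Lambda_z\one\{\tr\Lambda_z\le Ld\}$ with $\varrho=Ld$ and $\mu=LTd$. Apply it to $\Pi_m$ with $\varrho=1$ and $\mu=LT$.

\emph{(iii).} Fix $n$. For $z\in\mathcal W_n$, let $\Psi_z$ be the block row whose block $z'\in\mathcal W_n$ is $\Lambda_{z'}^{1/2}$ if $z'$ precedes $z$, and is zero otherwise. Then $\mathcal G_n=\mathcal L+\mathcal L^T$, where $\mathcal L$ has block rows $\Lambda_z^{1/2}\Psi_z$. Thus
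\[
\mathcal L^T\mathcal L=\sum_{z\in\mathcal W_n}\Psi_z^T\Lambda_z\Psi_z .
\]
Let $C_1$ be the constant in (i) and (ii). Let $X_z$ be the summand $\Psi_z^T\Lambda_z\Psi_z$ multiplied by the indicators of
\[
\|\Psi_z\|^2\le C_1d\lambda\qquad\text{and}\qquad\tr(\Psi_z^T\Lambda_z\Psi_z)\le C_1Nd\lambda .
\]
Both indicators equal one when (i) and (ii) hold, because $\Psi_z\Psi_z^T$ is a sum of fewer than $N$ matrices $\Lambda_{z'}$. Since $\Psi_z$ is known before $z$ is drawn, the conditional mean of $X_z$ is at most $LC_1d\lambda I$. Apply \eqref{eq:chernoff} with $\varrho=C_1Nd\lambda$, $\mu=LC_1Nd\lambda$ and $D\le Nd\le d^2$. This gives $\|\mathcal L\|^2\le CNd\lambda^2$, and a union bound over $n$ completes the proof. \eop

\subsection{Proof of Lemma~\ref{lem:cross}}
Suppose that $\theta_n$ is within distance $1$ of $\theta_m$ for all $m$ with $n-K<m\le n$. By \eqref{eq:c}, \eqref{eq:cs} and Lemma~\ref{lem:event}(ii),
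\begin{equation}\label{eq:step}
\|\Delta_n\|=h\Big\|\sum_{z\in\mathcal W_n}\Lambda_z^{1/2}c_z(\theta_n)\Big\|\le Ch\sqrt{Nd\lambda}\le\frac CK\sqrt{\frac{N\lambda}d}.
\end{equation}
Since $\|I-\Pi_n\|\le1$, any $K$ such steps move the iterate by at most $C\delta\le1$. By induction, the supposition and \eqref{eq:step} hold for all $n<n_*$. Likewise, an isolated path moves by at most $Kh\sqrt{Ld}\,W\le C/\sqrt d\le1$.

Let $\mathbf c_n$ stack the vectors $c_z(\theta_n)$, $z\in\mathcal W_n$. For each such $z$,
\[
\Lambda_z^{1/2}(\theta_{n+1}-\theta_n)=h\Lambda_zc_z(\theta_n)+\chi_{z,n},\qquad
\chi_{z,n}=h(\mathcal G_n\mathbf c_n)_z-\Lambda_z^{1/2}\Pi_n\Delta_n .
\]
The isolated path satisfies the same recursion without $\chi_{z,n}$. Put $e_{z,j}=\|\theta_{m+j}-\vartheta_{z,j}\|_{\Lambda_z}$. Then $e_{z,0}=0$. By \eqref{eq:c} and $h\|\Lambda_z\|\le\kappa L/K$,
\[
e_{z,j+1}\le(1+3W\kappa L/K)\,e_{z,j}+\|\chi_{z,m+j}\| .
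\]
It follows that
\begin{equation}\label{eq:gronwall}
e_z\le e^{3W\kappa L}\sum_{n<n_*:\ z\in\mathcal W_n}\|\chi_{z,n}\|,
\end{equation}
where the sum has at most $K$ terms.

Lemma~\ref{lem:event}(iv) and \eqref{eq:step} give $\|\Pi_n\Delta_n\|^2\le Ch^2BN\lambda^2$. With parts (ii) and (iii), this gives
\[
\sum_{z\in\mathcal W_n}\|\chi_{z,n}\|^2\le2h^2\|\mathcal G_n\|^2NW^2+Cd\lambda\|\Pi_n\Delta_n\|^2\le Ch^2N^2d\lambda^3 .
\]
Square \eqref{eq:gronwall}, apply the Cauchy--Schwarz inequality and sum over $z$. Since $hN=\kappa B/d$, we obtain
\[
\sum_ze_z^2\le CKn_*h^2N^2d\lambda^3\le CN\lambda^3 .
\]
Finally, part (i) gives $\|\Lambda_z^{1/2}\Lambda_{z'}^{1/2}\|^2\le\tr(\Lambda_z\Lambda_{z'})\le Cd\lambda$. Hence
\[
\|\chi_{z,n}\|\le ChN\sqrt{d\lambda}+\sqrt{Ld}\,\|\Pi_n\Delta_n\|\le ChN\sqrt d\,\lambda,
\]
and \eqref{eq:gronwall} yields $e_z\le CN\lambda/\sqrt d$. \eop

\subsection{Proof of Lemma~\ref{lem:solo}}
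The isolated path stays on a line. We have $\vartheta_j=\theta+t_j\zeta$, where $t_0=0$ and
\[
t_{j+1}=t_j+h\,w\big(\|\zeta\|^2(t_j-t_j^2/2)\big)\big(R-b(\vartheta_j)\big)(1-t_j).
\]
Thus $1+|t_j|\le(1+hW)^K$, so $|t_j|\le C/d$ and $|b(\vartheta_j)-b(\theta)|\le C/\sqrt d$. With $\tilde x_j=d\,t_j$ and $y=R-b(\theta)$, the recursion becomes
\[
\tilde x_{j+1}=\tilde x_j+\frac\kappa K\big[y\,w(\tilde x_j)+e_j\big],\qquad|e_j|\le C(\tau+d^{-1/2}).
\]
The map $x\mapsto x+\frac\kappa Ky\,w(x)$ is $(1+\kappa W/K)$-Lipschitz. Comparison with \eqref{eq:phi} gives $|\tilde x_K-x_K|\le\kappa e^{\kappa W}\max_j|e_j|$. The first claim follows, since $\Phi=\tilde x_K\zeta/\kappa$. The same comparison for two values of $y$ shows that $\phi$ is $We^{\kappa W}$-Lipschitz on $[-1,1]$. The bound $|\phi(y)|\le W|y|$ is immediate from \eqref{eq:phi}. \eop

\subsection{Proof of Lemma~\ref{lem:hermite}}
We have $J_g(\theta+v)=\E\big[g(\theta+\zeta)e^{v^T\zeta-\|v\|^2/2}\big]$. Expand the exponential in Hermite polynomials and use Parseval's identity. With $\mathsf T_j=\nabla^jJ_g(\theta)$, this gives
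\[
J_g(\theta+v)=\sum_{j\ge0}\frac{\mathsf T_j[v^{\otimes j}]}{j!},\qquad\sum_{j\ge0}\frac{\|\mathsf T_j\|_F^2}{j!}=\E\,g(\theta+\zeta)^2\le1,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The bounds on the first two derivatives follow.

Define $Q$ by $v^TQv=\sum_{j\ge1}\|\mathsf T_j[v]\|_F^2/j!$, where $\mathsf T_j[v]$ contracts one index with $v$. Then $\tr Q\le1$. By the Cauchy--Schwarz inequality,
\begin{align*}
|J_g(\theta+v)-J_g(\theta)|&\le\sum_{j\ge1}\frac{\|\mathsf T_j[v]\|_F\|v\|^{j-1}}{j!}\le\|v\|_Q\Big(\sum_{j\ge1}\frac{\|v\|^{2j-2}}{j!}\Big)^{1/2},\\
\|\nabla J_g(\theta+v)-\nabla J_g(\theta)\|&\le\sum_{j\ge2}\frac{\|\mathsf T_j[v]\|_F\|v\|^{j-2}}{(j-1)!}\le\|v\|_Q\Big(\sum_{j\ge2}\frac{j\,\|v\|^{2j-4}}{(j-1)!}\Big)^{1/2}.
\end{align*}
The last two series are at most $e^{\|v\|^2}$ and $2e^{\|v\|^2}$, respectively. \eop

\subsection{Proof of Lemma~\ref{lem:phi}}
If $y\le0$, induction gives $\kappa y\le x_j\le0$ for $j\le K$. Hence $1+\kappa y\le\bar w(y)\le1$, which proves all claims for $y\le0$.

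Let $y\ge0$. By induction, $x_j\ge j\kappa y/K$ and $x_j$ is nondecreasing in $y$. Thus $\bar w$ is nondecreasing, and
\[
\bar w(y)\ge1+\frac{K-1}{2K}\kappa y\ge1+\frac{\kappa y}4 .
\]
The difference $x_j(y+\gamma)-x_j(y)$ equals $\kappa\gamma/K$ at $j=1$ and is nondecreasing in $j$. The terms with $j\ge1$ make up at least half of $\bar w(y)$. This proves (i).

Finally, $e^{-x_j}-e^{-x_{j+1}}\le e^{-x_j}(x_{j+1}-x_j)=\kappa y/K$. If $\kappa y\le1/2$, summing over $j$ gives $x_K\le-\log(1-\kappa y)\le\kappa y+\kappa^2y^2$. \eop

\subsection{Proof of Lemma~\ref{lem:drift}}
Let $y_0=r_0-b(\theta)\ge0$. On $\{R>r_0\}$ we have $a\in\mathcal C$, so $\langle a-\theta,e\rangle\ge\varepsilon$ by convexity. On this event $\phi(R-b(\theta))\ge0$, and on $\{R\ge r_0+\gamma\}$ it is at least $\gamma\,\bar w(y_0+\gamma)$. On $\{R\le r_0\}$, Lemma~\ref{lem:phi}(i) gives $|\phi(R-b(\theta))|\le\bar w(y_0)$. Since $\E|\langle\zeta,e\rangle|\le1$,
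\[
\langle f(\theta),e\rangle\ge\varepsilon p\gamma\,\bar w(y_0+\gamma)-\bar w(y_0)\ge\bar w(y_0)\big(\tfrac12\varepsilon p\gamma\,e^{\kappa\gamma/K}-1\big)\ge1 .
\]
\eop

\subsection{Proof of Lemma~\ref{lem:lyapunov}}
We may assume that $d$ is large. Condition on $\mathcal F_n$ and drop the index $n$. Put $\nu=1/(2\rho)$, $\mu=u^T\theta$ and $q=\|\theta-\mu u\|$. The hypothesis $V(\theta)\le1/2$ gives $\mu\le1$. Let $Z_i=u^T\zeta^i$ and $y_i=r(\mu+Z_i)-b$, and define
\[
\sigma=\frac\alpha{\sqrt B},\qquad X=\frac1{\sqrt B}\sum_iy_iZ_i,\qquad S=\Big(\frac1B\sum_iy_i^2\Big)^{1/2}.
\]
Before projection, the next iterate has coordinates
\[
\mu'=\mu+\sigma X,\qquad q'^2=(q+\sigma S\Gamma_1)^2+\sigma^2S^2\|\Gamma'\|^2,
\]
where $(\Gamma_1,\Gamma')\sim\mathcal N(0,I_{d-1})$ is independent of the $Z_i$. Put $V'=\mu'-\nu q'$. Projection multiplies the iterate by a number in $(0,1]$, so $V(\theta_{n+1})\le\max\{V',0\}$.

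\emph{Step 1: an exponential inequality.} We verify a self-normalization condition of the type used in \cite{delapena}. We have $|y_1|\le1$, $\E[y_1Z_1]=\tilde\eta'(\mu)\le0$, and
\[
\E y_1^2\ge v_0:=\min_{|x|\le\rho}\operatorname{Var}\,r(x+Z)>0 .
\]
Symmetrization gives $\E e^{sy_1Z_1}\le\E\cosh(2sZ_1)=e^{2s^2}$ for $s\ge0$. Hence also $\E e^{sX}\le e^{2s^2}$.

Let $H=16/v_0$. If $Hs^2\le1$, the Cauchy--Schwarz inequality gives
\[
\E e^{sy_1Z_1-Hs^2y_1^2}\le e^{4s^2}\big(\E e^{-2Hs^2y_1^2}\big)^{1/2}\le e^{4s^2}(1-Hs^2v_0/2)^{1/2}\le1 .
\]
If $Hs^2>1$, the exponent is at most $Z_1^2/(2H)-y_1^2/2$. The Cauchy--Schwarz inequality then bounds the expectation by $(1-2/H)^{-1/4}(1-v_0/2)^{1/2}\le1$. Taking a product over the batch, we obtain
\begin{equation}\label{eq:selfnorm}
\E\,e^{sX-Hs^2S^2}\le1\qquad\text{for all }s\ge0\text{ and all }B .
\end{equation}

\emph{Step 2: the exceptional event.} Let
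\[
\mathcal B=\{\|\Gamma'\|^2<d/4\}\cup\{|\Gamma_1|>\sqrt d\}\cup\{X>\nu S\sqrt d/4\}.
\]
The first two events have probability at most $Ce^{-cd}$. For the third, suppose first that $B\le\nu^2d/64$. Then $X\le S(\sum_iZ_i^2)^{1/2}$, and Gaussian concentration bounds the probability by $e^{-\nu^2d/128}$. If $B>\nu^2d/64$, Hoeffding's inequality gives $\Prob(S^2<v_0/2)\le e^{-Bv_0^2/2}\le e^{-cd}$. The bound $\E e^{sX}\le e^{2s^2}$ gives $\Prob\big(X>\nu\sqrt{v_0d/2}/4\big)\le e^{-cd}$. In both cases $\Prob(\mathcal B)\le Ce^{-cd}$.

\emph{Step 3: the drift.} Work on $\mathcal B^c$, and put $t=\sigma S\sqrt d$ and $t_0=4/\nu$. If $t>t_0$, then $q'\ge t/2$ and $V'\le1+\nu t/4-\nu t/2<0$.

If $t\le t_0$, then $|q+\sigma S\Gamma_1|\le\rho+t_0$. We use $\sqrt{x^2+y^2}\ge x+y^2/(2|x|+y)$ for $y>0$, with $x=q+\sigma S\Gamma_1$ and $y=t/2$. This gives
\[
q'\ge q+\sigma S\Gamma_1+c_1t^2,\qquad c_1=\frac1{4(2\rho+3t_0)},
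\]
which also holds when $t=0$. Choose $\beta=\nu c_1d/(H+1)$ and put $s=\beta\sigma$. Then
\[
\beta\big(V'-V(\theta)\big)\le Y:=sX-s\nu S\Gamma_1-(H+1)s^2S^2 .
\]
In both cases $e^{\beta V(\theta_{n+1})}\one_{\mathcal B^c}\le1+e^{\beta V(\theta)}e^Y$. Integrating over $\Gamma_1$ and using $\nu^2/2\le1$ and \eqref{eq:selfnorm} gives $\E e^Y\le1$. \eop

\subsection{Proof of Corollary~\ref{cor:separation}}
The function $r$ is at most $1/4$ on $(-\infty,3]$, strictly increasing on $[3,7]$ and strictly decreasing on $[7,\infty)$. It therefore satisfies Assumption~\ref{ass2} with $s^*=7$. It is $0.3$-Lipschitz, and $\tilde\eta(7)\ge\frac34(1-\E|Z|/4)\ge0.6$. Theorem~\ref{thm:global} with $\varepsilon=0.1$ fixes $\kappa$ and $\rho$ and proves (a).

For $\mu\le1$ we have $(3-\mu)^2/2-\mu^2/4\ge7/4$, so
\[
\tilde\eta'(\mu)\le-\frac{e^{-\mu^2/4}}{8\sqrt\pi}+\frac3{16}\Prob(Z>3-\mu)\le-\frac{e^{-\mu^2/4}}{8\sqrt\pi}+\frac3{32}e^{-(3-\mu)^2/2}<0 .
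\]
Since $\tilde\eta(-\infty)=1/4$, it follows that $\eta(\theta)\le1/4$ whenever $u^T\theta\le1$. Theorem~\ref{thm:lower} proves (b).

For (c), we may assume $n+1\le d$. Draw $u$ uniformly from the sphere, and reveal $u^Ta$ for every action that is tried. Orthonormalize the $n$ actions and the output in order, adding new directions where necessary. This gives adaptively chosen vectors $q_1,\dots,q_{n+1}$. Given the first $j$ projections, the rest of $u$ is uniform on a sphere in the orthogonal complement. The conditional mean of $(u^Tq_{j+1})^2$ is therefore $\big(1-\sum_{i\le j}(u^Tq_i)^2\big)/(d-j)$. By induction, each squared projection has mean $1/d$. Thus $\E(u^T\widehat\theta)^2\le\rho^2(n+1)/d$. Markov's inequality bounds $\Prob(u^T\widehat\theta>1)$ by the same quantity on average over $u$, and hence for some $u$. \eop

\end{document}
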